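\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bV}{\bm{V}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Span}{\operatorname{span}}

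\title[Closed-form EM schemes]{Closed-form EM schemes over compact convex sets:\\ a Liouville theorem for exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The EM algorithm applies to a nonstatistical optimization problem once the decision variable is read as the mean of an exponential family, and it then becomes a natural gradient descent with a constant step size. Rectangles and simplices carry explicit schemes of this kind. This paper determines all compact convex feasible sets, and all distributions on them, for which the scheme has a closed form. For an arbitrary generating measure, we prove that three properties are equivalent: the density is an elementary function of the mean, the update formula is algebraic, and the measure is supported on an affine lattice. In particular, the Cram\'er rate function of a bounded random vector is elementary if and only if the vector is lattice-valued. Up to affine maps, closed-form schemes thus exist exactly on rational polytopes, and the entropic barrier of a convex body is never elementary. We also show that a polynomial preconditioner forces a product of multinomial distributions on a product of simplices.
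\end{abstract}

\maketitle

\section{Introduction}
The EM (Expectation--Maximization) algorithm of Dempster, Laird, and Rubin \cite{DLR} was designed for likelihoods with latent variables. Asai and Gotoh \cite{AG} apply it to problems with no data at all. They choose an exponential family whose mean is the decision variable and write the objective as the negative logarithm of an expectation. The iteration is then a natural gradient descent that stays feasible and decreases the objective without a line search. They obtain explicit formulae for polynomial objectives over a rectangle and a simplex, using the binomial and multinomial distributions. For a general polytope, their construction leaves a convex program to be solved at every iteration.

This raises the question of how far the explicit method reaches. Any probability measure on the feasible set can generate an exponential family, so one may hope that a well-chosen measure gives equally explicit formulae on a ball, on a set of semidefinite matrices, or on any polytope. Table \ref{tbl} gives the answer proved in this article. Each row is an equivalence, up to an invertible affine map. The generating measure may be discrete, continuous or singular, and no formula for it or for its Laplace transform is assumed.

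\begin{table}[h]
\centering
\caption{Types of closed form and the schemes that have them}\label{tbl}
\begin{tabular}{clll}
\hline
 & requirement & probability distribution & feasible set\\
\hline
(i) & elementary density & lattice & rational polytope\\
(ii) & algebraic update & lattice & rational polytope\\
(iii) & polynomial preconditioner & product of multinomials & product of simplices\\
\hline
\end{tabular}
\end{table}

The main contribution is row (i). It excludes every formula built from algebraic functions, exponentials and logarithms, nested to any depth, unless the distribution is a lattice one. The function involved is also the rate function of large deviations and the maximized log-likelihood of the family, so the result applies outside optimization as well.

\paragraph{\it Relations to existing works}
The iteration on a product of simplices goes back to Baum and Eagon \cite{BE}. For the relation between EM and mirror descent in exponential families, see \cite{KKS}.

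The preconditioner of the scheme is called the variance function in statistics. Morris \cite{Mo} classified quadratic variance functions on the line, and Casalis \cite{Ca} classified the simple quadratic ones in all dimensions. The closest predecessors of rows (ii) and (iii) are the one-dimensional results of Bar-Lev and Bshouty \cite{BB} and of Bar-Lev, Bshouty, and Enis \cite{BBE}. They use the meromorphic continuation of the mean to restrict rational and certain algebraic variance functions, and they single out the binomial family on a bounded interval.

Algebraic statistics and geometric modeling ask when a log-linear model has a rational maximum likelihood estimator \cite{GS,Hu,CC,DDPS}. Those works start from a finite set of lattice points. Here that starting point is the conclusion. As a by-product, row (iii) implies a conjecture of Clarke and Cox \cite{CC}.

Ritt \cite{Ri} determined the elementary functions of one variable that have an elementary inverse. That theorem does not cover our problem, since the map to be inverted has several variables and need not be elementary. We use Liouville's theorem on integration in finite terms, in the form given by Rosenlicht \cite{Ro}. We also borrow from that theory the device of differentiating with respect to the last exponential or logarithm and comparing poles. The new step is to extract a special origin from the zeros of the Laplace transform and to apply this device along the rays from that origin.

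\paragraph{\it Structure of the paper}
Section \ref{sec:scheme} sets up the scheme. Section \ref{sec:main} states the main theorem and the three propositions behind it, and Section \ref{sec:ex} gives examples. Section \ref{sec:poly} treats row (iii), and Section \ref{sec:end} lists what remains open. The proofs are collected in the appendix.

\paragraph{\it Notation}
Vectors and matrices are written in bold, $\|\cdot\|$ is the Euclidean norm, and $\ii$ is the imaginary unit. For a multi-index $\alpha$, $\bx^\alpha$ is a monomial and $\partial^\alpha$ is a partial derivative with respect to $\bth$. The field of rational functions of $\bth$ is $\C(\bth)$. The order of a meromorphic function along an irreducible hypersurface $H$ is $\ord_H$.

\section{EM scheme over a compact feasible set}\label{sec:scheme}
Let $\Theta\subset\R^p$ be compact and convex with nonempty interior. Let $\mu$ be a Borel probability measure whose support $\Xi$ has convex hull $\Theta$. Its Laplace transform
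\[
L(\bet):=\int e^{\bet^\top\bx}\,\mu(\dd\bx)
\]
is an entire function of exponential type on $\C^p$. The map $\nabla\ln L$ is a real analytic diffeomorphism from $\R^p$ onto $\Int\Theta$ \cite[Chapter 9]{BN}. We write $\bet(\bth)$ for its inverse and put $A(\bth):=\ln L(\bet(\bth))$. The densities
\begin{equation}\label{eq:family}
p_{\bx}(\bth)=\exp\big(\bx^\top\bet(\bth)-A(\bth)\big),\qquad\bth\in\Int\Theta,
\end{equation}
with respect to $\mu$ form an exponential family with $\E_{\bth}[\bX]=\bth$. This is the setting of \cite[Theorem 3.3]{AG}, with the unbiased statistic taken as the random variable. The inclusion $\Xi\subset\Theta$ is what keeps the iterates feasible.

Let $\bV(\bth)$ be the covariance matrix of $\bX$, and let
\[
\psi(\bth):=\sup_{\bet\in\R^p}\{\bth^\top\bet-\ln L(\bet)\}=\bth^\top\bet(\bth)-A(\bth)
\]
be the Cram\'er rate function of $\mu$. Then
\begin{equation}\label{eq:basic}
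\nabla\psi=\bet,\qquad\dd\bet=\bV^{-1}\dd\bth,\qquad\dd A=\bth^\top\dd\bet .
\end{equation}
Since $\psi$ is convex and nonnegative,
\begin{equation}\label{eq:convex}
\bet(\bth)^\top(\bth'-\bth)\le\psi(\bth')\qquad\text{for }\bth,\bth'\in\Int\Theta.
\end{equation}
From $\nabla p_{\bx}=\bV^{-1}(\bx-\bth)p_{\bx}$ we obtain, for every bounded measurable $G$ on $\Xi$,
\begin{equation}\label{eq:moment}
\E_{\bth}[\bX G(\bX)]=\bth\,\E_{\bth}[G(\bX)]+\bV(\bth)\nabla\E_{\bth}[G(\bX)].
\end{equation}

Suppose that $G>0$ and that the objective is $f(\bth)=-\ln\E_{\bth}[G(\bX)]$. At the current point $\bar\bth$, the EM surrogate is, up to an additive constant,
\[
A(\bth)-(\bth^+)^\top\bet(\bth),\qquad\text{where }\bth^+:=\E_{\bar\bth}[\bX G(\bX)]\,/\,\E_{\bar\bth}[G(\bX)].
\]
Its minimizer is $\bth^+$. By \eqref{eq:moment}, this is the natural gradient step of \cite{AG}:
\begin{equation}\label{eq:update}
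\bth^+=\bar\bth-\bV(\bar\bth)\nabla f(\bar\bth).
\end{equation}
The classical construction of unbiased estimators \cite{Ha} shows that any $\mu$ can be used for any polynomial objective.

\begin{proposition}\label{prop:exist}
Let $F$ be a polynomial of degree at most $n$, where $n\geq1$. The average of $n$ independent draws from \eqref{eq:family} follows a family of the same type on $\Theta$. For all large $K$, the objective $f=-\ln(K-F)$ has a positive function $G$ for this family, and the EM update is
\begin{equation}\label{eq:polyupdate}
\bth^+=\bth-\frac{\bV(\bth)\nabla F(\bth)}{n\,(K-F(\bth))}.
\end{equation}
\end{proposition}
See Appendix \ref{app:exist} for the proof. A scheme therefore always exists, and the question is whether it can be written down. The density and the surrogate require $\bet$ and $A$. The update requires $\bV$, which can be recovered from \eqref{eq:polyupdate} with linear $F$.

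\section{EM schemes in closed form}\label{sec:main}
\subsection{Main theorem}
We use Liouville's notion of closed form. A real analytic function on $\Int\Theta$ is \emph{elementary} if, on some ball $U\subset\C^p$ centered in $\Int\Theta$, it belongs to a field
\begin{equation}\label{eq:tower}
T=\C(\bth,g_1,\dots,g_n)
\end{equation}
of meromorphic functions in which each $g_j$ is algebraic over $\C(\bth,g_1,\dots,g_{j-1})$ or is an exponential or a logarithm of an element of that field. Trigonometric functions, their inverses and arbitrary powers are thus allowed. The condition is local, so piecewise formulae are covered too. Since $T$ is closed under differentiation, $\psi$ is elementary if and only if $\bet$ and $A$ are.

A function is \emph{algebraic} if it is algebraic over $\C(\bth)$ on some open set. This includes all semialgebraic functions. It therefore includes any update computed by a fixed finite sequence of arithmetic operations, comparisons, eigenvalue computations and exact solutions of linear or semidefinite programs.

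We call $\mu$ a \emph{lattice} distribution if an invertible affine map sends $\Xi$ into $\Z^p$. In that case $\Xi$ is finite.

\begin{theorem}\label{thm:main}
Let $\mu$ be a compactly supported probability measure on $\R^p$ that is not concentrated on a hyperplane. The following statements are equivalent.\\
(a) The rate function $\psi$ is elementary; that is, $\bet$ and $A$ in \eqref{eq:family} are elementary.\\
(b) The entries of $\bV$ are algebraic.\\
(c) $\mu$ is a lattice distribution.
\end{theorem}
See Appendix \ref{app:main} for the proof. The uniform distribution on the vertices of a rational polytope is a lattice distribution, and averaging preserves the lattice property. Together with Proposition \ref{prop:exist}, this gives the list of feasible sets.

\begin{corollary}\label{cor:sets}
The set $\Theta$ carries a scheme satisfying (a) or (b) if and only if it is the image of a polytope with rational vertices under an invertible affine map. On such a set, every polynomial objective has a scheme satisfying both.
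\end{corollary}

\begin{remark}
Compactness is needed, as the normal and gamma distributions show. It is also not enough that $L$ be entire and of exponential type. The function $\cosh\sqrt{\bet^\top\bet}$ has both properties, and the convex conjugate of its logarithm is an elementary function on the unit ball. For $p\ge2$, it is not the Laplace transform of a probability measure.
\end{remark}

\subsection{Three steps of the proof}
Define
\[
\Lambda:=\{\bxi\in\R^p\mid\bxi^\top(\bx-\bx')\in\Z\text{ for all }\bx,\bx'\in\Xi\},
\]
and let $\Pi$ be the orthogonal projection onto $\Span\Lambda$. The measure $\mu$ is a lattice distribution exactly when $\Lambda$ spans $\R^p$. Call a boundary point $\bb$ of $\Theta$ \emph{lateral} if $\Pi\bb\in\Pi(\Int\Theta)$. The lateral points form a relatively open part of the boundary. If $\mu$ is not a lattice distribution, every interior point lies on a line along which $\Pi$ is constant, and such a line leaves $\Theta$ at lateral points.

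The first step rules out the simplest kind of singularity at these points.

\begin{proposition}\label{prop:boundary}
Let $\bth(t)\in\Int\Theta$ tend to a boundary point $\bb$ as $t\downarrow0$. Suppose that
\begin{equation}\label{eq:logsing}
\bet(\bth(t))=\bxi\ln(1/t)+\bm w(t),\qquad A(\bth(t))=\kappa\ln(1/t)+w_0(t),
\end{equation}
where $\bxi,\kappa$ are constant and $\bm w,w_0$ are holomorphic at $t=0$. Then $\bb$ is not lateral.
\end{proposition}

The second step locates the special origins. Let $\F$ be the field generated over $\C$ by the cumulants of \eqref{eq:family}, that is, by the derivatives of $\ln L$ of positive order. Since $\nabla_{\bet}=\bV\nabla_{\bth}$, it is also generated by the components of $\bth$ and of $\partial^\alpha\bet$, $|\alpha|\ge1$. Put
\[
O:=\{\bx\in\R^p\mid\exp(A-\bx^\top\bet)\text{ is algebraic over }\F\}.
\]

\begin{proposition}\label{prop:origin}
If $\psi$ is elementary, then $O$ is nonempty and $\Pi(O)$ is dense in $\Span\Lambda$.
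\end{proposition}

Moving the origin to $\bx$ replaces $A$ by $A-\bx^\top\bet$ and leaves $\F$ and $\Lambda$ unchanged. The third step says that, along rays from an origin in $O$, all exponentials and logarithms disappear from the partition function $e^A$.

\begin{proposition}\label{prop:ray}
Suppose that $\psi$ belongs to the field \eqref{eq:tower} on $U$ and that $\bm0\in O$. For every $\bth^*$ in a dense subset of $U\cap\Int\Theta$, the functions $e^{A(s\bth^*)}$ and $\nabla A(s\bth^*)$ are algebraic in $s$ near $s=1$.
\end{proposition}

The proofs are in Appendices \ref{app:boundary}, \ref{app:origin} and \ref{app:ray}. If $\psi$ were elementary for a non-lattice $\mu$, the last two propositions would produce a ray that ends at a lateral point and satisfies \eqref{eq:logsing}, contradicting the first.

\section{Three examples}\label{sec:ex}
\subsection{Minimization of a polynomial over the $\ell_1$-ball}
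Let $\mu$ be uniform on the $2p$ signed unit vectors, so that $L(\bet)=\frac1p\sum_j\cosh\eta_j$. For $\sum_j|\theta_j|<1$, let $\tau>0$ solve $\sum_j\sqrt{\theta_j^2+\tau^2}=1$, and put $\sigma_j:=\sqrt{\theta_j^2+\tau^2}$. Then
\[
\eta_j=\ln\frac{\theta_j+\sigma_j}{\tau},\qquad A=-\ln(p\tau),\qquad\bV=\mathrm{diag}(\bm\sigma)-\bth\bth^\top .
\]
Thus \eqref{eq:polyupdate} requires one root of a scalar algebraic equation. Corollary \ref{cor:sets} gives an algebraic update for every polytope with rational data, although its degree may be large.

\subsection{Balls, spectrahedra and the regular pentagon}
The Euclidean ball of dimension at least two is not a polytope. Neither is the set of positive semidefinite matrices of unit trace and size at least two. Hence no distribution on these sets gives a scheme satisfying (a) or (b). In particular, no elementary mirror map or barrier on them, such as the negative von Neumann entropy or $-\ln\det$, is a rate function. The regular pentagon is excluded as well, since it has a diagonal parallel to a side with an irrational ratio of lengths.

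\subsection{Continuous distributions}
When $\mu$ is uniform on $\Theta$, the function $\psi$ is, up to a constant, the entropic barrier of Bubeck and Eldan \cite{BuE}. By Theorem \ref{thm:main}, this barrier is not elementary, and its Hessian is not algebraic, for any convex body. The same holds for the rate functions of the beta, Dirichlet and von Mises--Fisher distributions, and of the normal distribution truncated to a convex body.

\section{EM schemes with a polynomial preconditioner}\label{sec:poly}
In the rectangle and simplex algorithms of \cite{AG}, the matrix $\bV$ is a polynomial. Their products are the only schemes with this property, whatever degree is allowed.

\begin{theorem}\label{thm:poly}
Let $\mu$ be as in Theorem \ref{thm:main}. The entries of $\bV$ are polynomials if and only if, after an invertible affine map, \eqref{eq:family} is a product of independent multinomial families. In this case $\Theta$ is a product of simplices.
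\end{theorem}
See Appendix \ref{app:poly} for the proof.

For an application, let $\Theta$ have vertices in $\Z^p$, and let $h_i$ be the lattice distances to its facets. The polytope has \emph{strict linear precision} if there are weights $w_{\bx}>0$ such that, for each $\bth\in\Int\Theta$, the distribution on $\Theta\cap\Z^p$ proportional to $w_{\bx}\prod_ih_i(\bth)^{h_i(\bx)}$ has mean $\bth$. The following statement is Conjecture 4.8 of \cite{CC}, where it is verified for $p\le2$.

\begin{corollary}\label{cor:CC}
A lattice polytope with strict linear precision is lattice equivalent to a product of dilated standard simplices.
\end{corollary}
See Appendix \ref{app:CC} for the proof.

\section{Concluding remarks}\label{sec:end}
On a compact feasible set, the existence of a closed-form EM scheme is an arithmetic property of the set. Continuous distributions add no such schemes, and allowing exponentials and logarithms in the density gives no update beyond the algebraic ones.

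Two weaker hypotheses are not settled here: that $\bet$ is elementary while $A$ is not assumed to be, and that $\bV$ is elementary without being assumed algebraic. Our results also concern only families whose mean is the decision variable. They do not restrict the shifted families of \cite[Section 5]{AG}, whose M-step is in general implicit, or schemes that use additional variables.

\appendix
\section{Proofs of the statements}

\subsection{Two theorems from differential algebra}
Let $k\subset k'$ be differential fields of characteristic zero, with finitely many commuting derivations and the same constants. The extension is \emph{elementary} if it is obtained by successively adjoining finitely many elements $g$, each of one of three kinds: $g$ is algebraic over the preceding field, or $\partial g=g\,\partial h$ for every given derivation $\partial$, or $\partial g=\partial h/h$ for every such $\partial$, where $h$ lies in the preceding field.

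\smallskip\noindent{\it Liouville's theorem \cite{Ro}.}
If $k'$ is elementary over $k$ and $y\in k'$ has all its first derivatives in $k$, then there are $v\in k$, nonzero $f_l\in k$ and constants $c_l$ such that $\partial y=\partial v+\sum_lc_l\,\partial f_l/f_l$ for every $\partial$.

\smallskip\noindent{\it The Kolchin--Ostrowski theorem \cite{Ko}.}
Suppose that there is one derivation $\partial$, that $\partial y_1,\dots,\partial y_m\in k$, and that $\partial z/z\in k$. If $y_1,\dots,y_m,z\in k'$ are algebraically dependent over $k$, then $k$ contains a nontrivial linear combination of the $y_i$ with constant coefficients or a nonzero power of $z$.

\smallskip
We use the second theorem in the following form: if $z$ is algebraic over $k(y_1,\dots,y_m)$, then $z$ is algebraic over $k$. To deduce this, keep only a maximal subset of the $y_i$ that is algebraically independent over $k$.

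\subsection{Proof of Proposition \ref{prop:exist}}\label{app:exist}
Let $\bar\bX$ be the average of the independent draws $\bX_1,\dots,\bX_n$. Their joint density with respect to $\mu^{\otimes n}$ is $\exp(n\bar\bX^\top\bet-nA)$, a function of $\bar\bX$ alone. Hence $\bar\bX$ follows a family of type \eqref{eq:family} on $\Theta$ with covariance $\bV/n$.

Let $F^\sharp(\bx_1,\dots,\bx_n)$ be affine in each argument and equal to $F$ on the diagonal. It is obtained by assigning the factors of each monomial to different arguments. For $K>\max_{\Theta^n}F^\sharp$, put $G(\bx):=K-\E_{\mu^{\otimes n}}[F^\sharp\mid\bar\bX=\bx]>0$. By the form of the density and by independence, $\E_{\bth}[G(\bar\bX)]=K-F(\bth)$. Now \eqref{eq:update} gives \eqref{eq:polyupdate}.\qed

\subsection{Proof of Proposition \ref{prop:boundary}}\label{app:boundary}
Dividing \eqref{eq:logsing} by $\ln(1/t)$ and letting $t\downarrow0$ shows that $\bxi$ and $\kappa$ are real. Also $\bxi\ne\bm0$, since $\|\bet(\bth)\|\to\infty$ at the boundary.

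Continue the identity $L(\bet(\bth(t)))=e^{A(\bth(t))}$ once around $t=0$. At a real point $\bet=\bet(\bth(t))$ we obtain
\[
L(\bet-2\pi\ii\bxi)=e^{-2\pi\ii\kappa}L(\bet),\qquad\text{so}\qquad\big|\E_{\bth(t)}\big[e^{-2\pi\ii\bxi^\top\bX}\big]\big|=1.
\]
The expectation is taken under a probability measure with support $\Xi$. Hence $e^{-2\pi\ii\bxi^\top\bx}$ is constant on $\Xi$, that is, $\bxi\in\Lambda$.

Dividing \eqref{eq:convex} by $\ln(1/t)$ gives $\bxi^\top(\bth'-\bb)\le0$ for all $\bth'\in\Int\Theta$. The inequality is strict because $\Int\Theta$ is open and $\bxi\ne\bm0$. Therefore $\Pi\bb\ne\Pi\bth'$ for all such $\bth'$.\qed

\subsection{Proof of Proposition \ref{prop:origin}}\label{app:origin}
Shrink $U$ so that $\bet$ is a holomorphic coordinate on it. In this coordinate, the elements of $\F$ extend to meromorphic functions on $\C^p$ with three properties.
\begin{itemize}
\item They are quotients of entire functions of exponential type.
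\item They are invariant under $\bet\mapsto\bet+2\pi\ii\bxi$ for $\bxi\in\Lambda$, since this translation multiplies $L$ by a constant.
\item The field $\F$ is stable under the conjugation $f(\bet)\mapsto\overline{f(\bar\bet)}$.
\end{itemize}
We also need the following fact. If $g$ is entire and $e^g$ is a quotient of entire functions of exponential type, then $g$ is affine. Indeed, on a complex line where the denominator is not identically zero, the numerator and denominator have the same zeros and order at most one. Hadamard's factorization theorem makes $g$ affine on that line, and such lines are dense.

\smallskip\noindent{\it Step 1: the logarithms in $\bet$ and $A$.}
The field $T$ is an elementary extension of $\F$ containing $\bet$ and $A$. By \eqref{eq:basic}, their first derivatives with respect to $\bth$ lie in $\F$. Liouville's theorem, applied to each component, gives
\begin{equation}\label{eq:liouville}
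(\dd\bet,\ \dd L/L)=(\dd\bm v,\ \dd v_0)+\sum_l(\bm\lambda_l,\kappa_l)\,\frac{\dd f_l}{f_l},
\end{equation}
with $\bm v\in\F^p$, $v_0\in\F$, nonzero $f_l\in\F$, and $(\bm\lambda_l,\kappa_l)\in\C^{p+1}$. By passing to a basis of the additive group generated by these vectors, we may assume that they are linearly independent over $\Q$. The identity holds on all of $\C^p$. Its residue along an irreducible hypersurface $H$ is
\begin{equation}\label{eq:residue}
(\bm0,\ \ord_HL)=\sum_l(\bm\lambda_l,\kappa_l)\ord_Hf_l .
\end{equation}

The function $L$ has zeros, since otherwise $\ln L$ would be affine and $\bV$ would vanish. Taking $H$ in its zero set, we find $q_l\in\Q$ with
\begin{equation}\label{eq:q}
(\bm0,1)=\sum_lq_l(\bm\lambda_l,\kappa_l).
\end{equation}
By \eqref{eq:residue} and linear independence, $\ord_Hf_l=q_l\ord_HL$ for every $H$. If $N$ is a common denominator of the $q_l$, then $f_l^NL^{-Nq_l}$ is entire and has no zeros. By the fact above, there are $\ba_l\in\C^p$ with
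\begin{equation}\label{eq:fl}
f_l=\text{const}\cdot\exp(q_lA+\ba_l^\top\bet).
\end{equation}

\noindent{\it Step 2: existence of an origin.}
Let $\Gamma$ be the set of $(q,\ba)\in\Q\times\C^p$ such that $\exp(qA+\ba^\top\bet)$ is algebraic over $\F$. It is a vector space over $\Q$, is stable under conjugation, and contains every $(q_l,\ba_l)$. Some $q_l$ is nonzero by \eqref{eq:q}. Dividing by it and averaging with the conjugate, we obtain $(1,-\bx_0)\in\Gamma$ with $\bx_0\in\R^p$. Hence
\[
O=\bx_0+\Gamma_0,\qquad\text{where }\Gamma_0:=\{\ba\in\R^p\mid(0,\ba)\in\Gamma\}.
\]

\noindent{\it Step 3: density.}
Put $\bb_l:=\ba_l+q_l\bx_0$. Then $(0,\bb_l)\in\Gamma$ and $\operatorname{Re}\bb_l\in\Gamma_0$. Let $\bxi\in\Lambda$. The translates of $\exp(\bb_l^\top\bet)$ by integer multiples of $2\pi\ii\bxi$ are roots of a single polynomial over $\F$. They are therefore finite in number, which gives $\bb_l^\top\bxi\in\Q$. In particular, $\bb_l^\top\bxi=(\operatorname{Re}\bb_l)^\top\bxi$.

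Insert \eqref{eq:fl} in \eqref{eq:liouville} and use $\sum_lq_l\bm\lambda_l=\bm0$. We get $\bm v=\bet-\sum_l\bm\lambda_l\,\bb_l^\top\bet+\text{const}$. The periodicity of $\bm v$ then yields
\[
\bxi=\sum_l\bm\lambda_l\,(\operatorname{Re}\bb_l)^\top\bxi
\]
for $\bxi\in\Lambda$, and by linearity for $\bxi\in\Span\Lambda$. Thus no nonzero vector of $\Span\Lambda$ is orthogonal to $\Gamma_0$. So $\Pi(\Gamma_0)$ is a vector space over $\Q$ that spans $\Span\Lambda$, and it is dense there.\qed

\subsection{Proof of Proposition \ref{prop:ray}}\label{app:ray}
Put $Z:=e^A$. By assumption it is algebraic over $\F\subset T$, so we may adjoin it to the tower and assume $Z\in T$. Let
\[
D:=\sum_i\theta_i\frac{\partial}{\partial\theta_i},\qquad C:=\{c\in T\mid Dc=0\}.
\]
The elements of $C$ are locally constant along rays. The field $C(\theta_1)$ contains $\bth$, because $\theta_i/\theta_1\in C$. It is closed under all partial derivatives, because $\theta_1\,\partial c/\partial\theta_i\in C$ for $c\in C$.

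Let $T_j$ be the algebraic closure of $C(\theta_1,g_1,\dots,g_j)$ in $T$. Each $T_j$ is closed under all partial derivatives, and its field of $D$-constants is $C$. We claim that
\begin{equation}\label{eq:claim}
Z\in T_0 .
\end{equation}
Suppose not, and let $j\ge1$ be the least index with $Z\in T_j$. Write $k:=T_{j-1}$ and $g:=g_j$. Then $g$ is transcendental over $k$, and it is a logarithm or an exponential of some $h\in k$.

\smallskip\noindent{\it Step 1: differentiation with respect to $g$.}
Let $\delta$ be the derivation of $T_j$ that vanishes on $k$ and satisfies $\delta g=1$ in the logarithmic case and $\delta g=g$ in the exponential case. The commutator of $\delta$ and $D$ vanishes on $k$ and on $g$, so it vanishes on $T_j$.

The function $y:=\bth^\top\bet/\theta_1$ lies in $T$. Since $D(\bth/\theta_1)=\bm0$, the last identity in \eqref{eq:basic} gives $Dy=DZ/(\theta_1Z)\in T_j$. Liouville's theorem for $T_j\subset T$ and the single derivation $D$ gives
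\[
\frac1{\theta_1}\frac{DZ}{Z}=Dv+\sum_lc_l\frac{Df_l}{f_l},\qquad v,f_l\in T_j,\quad c_l\in C.
\]
Apply $\delta$ to this identity, and use $\delta(Df/f)=D(\delta f/f)$ and $D(1/\theta_1)=-1/\theta_1$. With
\[
r:=\frac{\delta Z}{Z},\qquad u:=\delta v+\sum_lc_l\frac{\delta f_l}{f_l}-\frac r{\theta_1}\in T_j,
\]
the result is
\begin{equation}\label{eq:Du}
Du=r/\theta_1 .
\end{equation}

\noindent{\it Step 2: $u$ lies in $k$.}
Extend $D$ to an algebraic closure of $T$, and let $\bar k$ be the algebraic closure of $k$ in it. Constants of an algebraic extension are algebraic over the original constants. Hence
\begin{equation}\label{eq:const}
\text{every $D$-constant of this closure lies in }\bar k .
\end{equation}
Regard $u$ and $Z$ as algebraic functions of $g$ over $\bar k$. Expand them, on any branch, as Puiseux series in $z=g-a$ with $a\in\bar k$, or in $z=1/g$. Both $D$ and $\delta$ act term by term, because a derivation extends uniquely to algebraic elements.

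Suppose that the leading term of $u$ is $cz^\nu$ with $c\ne0$ and $\nu<0$. We derive a contradiction in each of the three possible cases.

\smallskip\noindent{\it Case (i): $z=g-a$, with $a\ne0$ if $g$ is an exponential.}
The constant term of $Dz$ is $Dg-Da$ in the logarithmic case and $aDh-Da$ in the exponential case. It is nonzero, since otherwise $g-a$ or $g/a$ would violate \eqref{eq:const}. So $Du$ has order $\nu-1<-1$. But the logarithmic derivative $r$ has order at least $-1$, contrary to \eqref{eq:Du}.

\smallskip\noindent{\it Case (ii): $g$ is an exponential and $z=g^{\pm1}$.}
Here $D(cz^\nu)=(Dc\pm\nu cDh)z^\nu$. The coefficient is nonzero, since otherwise a power of $cz^\nu$ would violate \eqref{eq:const}. So $Du$ has order $\nu<0$. But $\delta=\pm z\,\partial/\partial z$, so $r$ has order at least $0$.

\smallskip\noindent{\it Case (iii): $g$ is a logarithm and $z=1/g$.}
Here $\delta=-z^2\,\partial/\partial z$, so $r$ has order at least $1$. Also
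\[
D(cz^\nu)=(Dc)z^\nu-\nu c\,(Dg)z^{\nu+1}.
\]
Let $c_1$ be the coefficient of $z^{\nu+1}$ in $u$. By \eqref{eq:Du}, the coefficients of $z^\nu$ and $z^{\nu+1}$ in $Du$ vanish. Thus $Dc=0$ and $Dc_1=\nu cDg$, and $c_1-\nu cg$ violates \eqref{eq:const}.

\smallskip
So no branch of $u$ has a pole. The coefficients of its minimal polynomial over $\bar k(g)$ are then rational functions without poles, and they lie in $\bar k$. Hence $u\in\bar k\cap T=k$. By \eqref{eq:Du}, also $r\in k$.

\smallskip\noindent{\it Step 3: $Z$ lies in $k$.}
If $g$ is a logarithm, then $r\in k$ has positive order at $g=\infty$, so $r=0$. Thus $\delta Z=0$ and $Z\in k$.

If $g$ is an exponential, the equation $\delta Z=rZ$ forces the expansion of $Z$ at $g=0$ to have a single term. So $Z^Ng^{-M}\in k$ for some integers $N>0$ and $M$, and consequently $\nabla A=\nabla Z/Z\in k^p$. By \eqref{eq:basic} and the symmetry of $\bV$,
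\begin{equation}\label{eq:Deta}
D\bet=\bV^{-1}\bth=\nabla A .
\end{equation}
Since $\partial^\alpha D=(D+|\alpha|)\partial^\alpha$, it follows that
\[
D\big(\theta_1^{|\alpha|}\partial^\alpha\bet\big)=\theta_1^{|\alpha|}\partial^\alpha\nabla A\in k^p\qquad\text{for every }\alpha.
\]
Hence $\F$ lies in a subfield of $T$ generated over $k$ by elements whose $D$-derivatives are in $k$. Now $Z$ is algebraic over $\F$, and $DZ/Z\in k$. The Kolchin--Ostrowski theorem shows that $Z$ is algebraic over $k$, so again $Z\in k$.

Both cases contradict the choice of $j$. This proves \eqref{eq:claim}.

\smallskip\noindent{\it Step 4: restriction to a ray.}
By \eqref{eq:claim}, $Z$ and the components of $\nabla A=\nabla Z/Z$ lie in $T_0$. Each of them satisfies, together with $\theta_1$, a nontrivial polynomial relation with coefficients in $C$. Choose $\bth^*\in U\cap\Int\Theta$ with $\theta_1^*\ne0$ at which the finitely many nonzero coefficients are holomorphic and do not vanish. Such points are dense. The coefficients are constant along $s\bth^*$ near $s=1$, so the relations restrict to nontrivial polynomial relations in $s$.\qed

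\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\noindent{\it (c) implies (a) and (b).}
All three statements are invariant under invertible affine maps, so let $\Xi\subset\Z^p$ and put $z_i:=e^{\eta_i}$. Then $L$, $\bth$ and $\bV$ are rational functions of $\bm z$. The map $\bm z\mapsto\bth$ has nonsingular Jacobian, so $\bm z$ is algebraic over $\C(\bth)$. Hence $\bV$ is algebraic, and $\eta_i=\ln z_i$ and $A=\ln L$ are elementary.

\smallskip\noindent{\it (a) implies (c).}
Suppose that $\psi\in T$ and that $\mu$ is not a lattice distribution, so that $\ker\Pi\ne\{\bm0\}$. By Proposition \ref{prop:origin}, there is $\bx_0\in O$ with $\Pi\bx_0\in\Pi(U\cap\Int\Theta)$. Move the origin to $\bx_0$. Then $U\cap\Int\Theta$ contains a nonzero point of $\ker\Pi$, and the ray from the origin through this point leaves $\Theta$ at a lateral point.

The exit point depends continuously on the interior point, and laterality is an open condition. We can therefore choose $\bth^*\neq\bm0$ as in Proposition \ref{prop:ray} such that its ray leaves $\Theta$ at a lateral point $\bb=s_1\bth^*$, $s_1>1$.

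By analytic continuation and \eqref{eq:Deta}, the functions
\[
e^{A(s\bth^*)}\qquad\text{and}\qquad\frac{\dd}{\dd s}\bet(s\bth^*)=\frac1s\nabla A(s\bth^*)
\]
are algebraic on $[1,s_1)$. By Puiseux's theorem, a substitution $s=s_1-t^N$ makes them meromorphic at $t=0$. Hence \eqref{eq:logsing} holds with $w_0$ holomorphic and $\bm w$ meromorphic.

It remains to exclude a pole of $\bm w$. Put $y:=(\bth^*)^\top\bet(s\bth^*)$. By \eqref{eq:basic}, $\dd y=\dd A/s$, so $|y|$ is at most a constant times $\ln(1/t)$ as $t\downarrow0$. Choose $\varepsilon>0$ so that the closed ball of radius $\varepsilon$ around $\bth^*$ lies in $\Int\Theta$. Maximizing \eqref{eq:convex} over $\bth'$ in this ball gives
\[
\varepsilon\|\bet(s\bth^*)\|\le(s-1)y+\text{const}.
\]
Thus $\bm w$ grows at most logarithmically and has no pole. Proposition \ref{prop:boundary} now says that $\bb$ is not lateral, a contradiction.

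\smallskip\noindent{\it (b) implies (c).}
Suppose that $\bV$ is algebraic and that $\mu$ is not a lattice distribution. By analyticity, $\bV$ is algebraic on all of $\Int\Theta$. The field generated by $\bth$ and $\bV$ equals $\C(\bth,g)$ for some linear combination $g$ of the entries of $\bV$, and it is closed under differentiation. By \eqref{eq:moment}, it contains every moment $M_\alpha(\bth):=\E_{\bth}[\bX^\alpha]$.

Write all $M_\alpha$ and the entries of $\bV^{-1}$ as polynomials in $g$ over $\C(\bth)$. These expressions and the monic minimal polynomial of $g$ involve countably many denominators. Choose an interior point at which none of them vanishes, and a line through it along which $\Pi$ is constant. This line leaves $\Theta$ at a lateral point $\bb$.

By Puiseux's theorem, we can parametrize the line near $\bb$ as $\bth(t)=\bb+t^N\bm d$ so that $g$ is meromorphic at $t=0$. Then $\bV^{-1}$ and all $M_\alpha$ are meromorphic there too. Each $M_\alpha$ is bounded for $t>0$ because $\Xi$ is compact, so it is holomorphic at $0$. Integrating \eqref{eq:basic} gives \eqref{eq:logsing} with $\bm w,w_0$ holomorphic on a punctured disc and meromorphic at $0$.

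On the universal cover of this punctured disc, consider
\[
P_{\bx}(t):=t^{\kappa-\bxi^\top\bx}\exp\big(\bx^\top\bm w(t)-w_0(t)\big),
\]
which continues $p_{\bx}(\bth(t))$. For every $\alpha$, the integral $\int\bx^\alpha P_{\bx}(t)\,\mu(\dd\bx)$ continues $M_\alpha(\bth(t))$. It is therefore single-valued and holomorphic on the full disc.

A continuous function on $\Xi$ that is $\mu$-orthogonal to all polynomials is zero. Applied to the difference of two branches, this shows that $P_{\bx}$ is single-valued for each $\bx\in\Xi$. Applied to $\bx\mapsto\oint t^mP_{\bx}(t)\,\dd t$ for $m\ge0$, it shows that $P_{\bx}$ has no negative Laurent coefficients. So $\bx^\top\bm w-w_0$ has no pole, since a pole would give $P_{\bx}$ an essential singularity. As $\Xi$ affinely spans $\R^p$, both $\bm w$ and $w_0$ are holomorphic at $0$. This contradicts Proposition \ref{prop:boundary}.\qed

\subsection{Proof of Theorem \ref{thm:poly}}\label{app:poly}
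A product of multinomial families has a quadratic $\bV$. Conversely, let $\bV$ be polynomial. By Theorem \ref{thm:main}, $\Xi$ is finite. By \eqref{eq:moment}, all moments are polynomials in $\bth$. Interpolation on $\Xi$ then shows that each $p_{\bx}$, $\bx\in\Xi$, is a polynomial.

\smallskip\noindent{\it Step 1: a product formula.}
This step recovers the Horn parametrization of \cite{Hu} in our case. Let $\Delta_j$ be the distinct irreducible factors over $\C$ of the $p_{\bx}$, and let $\ell_j(\bx)\ge0$ be the exponent of $\Delta_j$ in $p_{\bx}$. Then
\begin{equation}\label{eq:horn}
\bx^\top\dd\bet-\dd A=\sum_j\ell_j(\bx)\,\frac{\dd\Delta_j}{\Delta_j},\qquad\bx\in\Xi.
\end{equation}
The left side is affine in $\bx$, and the forms $\dd\Delta_j/\Delta_j$ are linearly independent over $\C$. So each $\ell_j$ extends to a nonzero real affine function, with gradient $\ba_j$, and \eqref{eq:horn} holds for all $\bx\in\R^p$.

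At $\bx=\bth$ the left side vanishes by \eqref{eq:basic}. The right side then has no pole, so $\Delta_j$ divides $\ell_j$. We may thus take $\Delta_j=\ell_j$, and the $\ell_j$ are nonconstant and pairwise nonproportional. We obtain
\begin{equation}\label{eq:product}
p_{\bx}(\bth)=c_{\bx}\prod_j\ell_j(\bth)^{\ell_j(\bx)},\qquad\sum_j\ba_j=\bm0,\qquad\bV^{-1}=\sum_j\frac{\ba_j\ba_j^\top}{\ell_j}.
\end{equation}

\noindent{\it Step 2: the hyperplanes $\ell_j=0$ meet transversally.}
Put $\bm u_j:=\bV\ba_j/\ell_j$, so that $\sum_j\bm u_j\ba_j^\top=\bm I$. Only the $j$-th term could have a pole along $\ell_j=0$, so $\bm u_j$ is polynomial. For $i\ne j$, the identity $\ell_j\ba_i^\top\bm u_j=\ell_i\ba_j^\top\bm u_i$ shows that $\ba_i^\top\bm u_j=0$ on $\ell_i=0$. Multiplying $\sum_j\bm u_j\ba_j^\top=\bm I$ by $\ba_i^\top$ then gives $\ba_i^\top\bm u_i=1$ there. Hence at every point, the gradients of the $\ell_j$ that vanish are linearly independent.

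\smallskip\noindent{\it Step 3: their vertices lie in $\Xi$.}
The $\ba_j$ span $\R^p$ by \eqref{eq:product}. Let $B$ index a basis among them, and let $\bb_B$ be the common zero of the $\ell_j$, $j\in B$. Since $\bV\ba_j=\ell_j\bm u_j$, the matrix $\bV(\bb_B)$ is zero. Induction on the degree in the polynomial identity \eqref{eq:moment} gives
\[
\sum_{\bx\in\Xi}\mu(\{\bx\})\,p_{\bx}(\bb_B)\,G(\bx)=G(\bb_B)
\]
for every polynomial $G$. So every polynomial vanishing on $\Xi$ vanishes at $\bb_B$, and $\bb_B\in\Xi$. In particular, every $\ell_j(\bb_B)$ is a nonnegative integer.

\smallskip\noindent{\it Step 4: identification.}
Fix $B$ and use $y_i:=\ell_i$, $i\in B$, as coordinates. For $j\notin B$, write $\ell_j=n_j-\sum_ic_{ji}y_i$. By Steps 2 and 3, $n_j$ is a positive integer.

If $c_{ji}\ne0$, exchanging $i$ for $j$ gives another basis. Its vertex is the point $y_i=n_j/c_{ji}$ on the $i$-th axis, so $c_{ji}>0$ by Step 3. Suppose that $c_{j'i}>0$ for a second index $j'$. Then $\ell_j$ and $\ell_{j'}$ are nonnegative at both of the corresponding vertices, so these vertices coincide. This makes $p+1$ of the functions vanish at one point, contrary to Step 2.

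Finally, $\sum_j\ba_j=\bm0$ gives $\sum_{j\notin B}c_{ji}=1$ for each $i$. So $B$ splits into blocks $B_j$ with $\ell_j=n_j-\sum_{i\in B_j}y_i$. By \eqref{eq:product}, the probability masses are multiples of distinct Bernstein polynomials of degrees $(n_j)$ on this product of simplices. The masses sum to one and the Bernstein polynomials are linearly independent. Hence the masses are exactly those of the product of multinomial distributions.\qed

\subsection{Proof of Corollary \ref{cor:CC}}\label{app:CC}
The distributions in the definition form the family \eqref{eq:family} generated by the normalized weights. By \cite[Theorem 4.4]{CC}, strict linear precision implies that the normalizing sum $\sum_{\bx}w_{\bx}\prod_ih_i(\bth)^{h_i(\bx)}$ is constant. Hence the masses and $\bV$ are polynomials, and Appendix \ref{app:poly} applies with $\ell_i=h_i$.

The affine coordinate map of Step 4 sends $\Z^p$ into $\Z^p$, since the $h_i$ are integer-valued there. The image of $\Xi$ contains the origin and all unit vectors, so the map is also onto $\Z^p$. It sends $\Theta$ to a product of standard simplices dilated by the integers $n_j$.\qed

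\end{document}
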